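# A Dimension-Free Converse to Hoeffding's Inequality for Finite Markov Chains that Ties the Decomposition of Rational Forms to the Zeros of the Denominator

Claude

*Autonomous unpublished manuscript*

## Abstract

To train a conditional hidden Markov model in the manner of Baum-Welch, one must bound its denominator from above. After normalization, this denominator is the moment generating function of a finite, time-inhomogeneous Markov chain. The general bound of Yianilos allows steps inversely proportional to the chain's length. We ask what governs the best bound.

Our main result is that six properties of a finite Markov chain are equivalent, with time scales that agree up to a universal constant. They are exponential escape from every sequence of sets of probability at most 2/3, absence of complex zeros in a polydisc, a reweighted spectral bound, a separable quadratic bound for small steps, Hoeffding's inequality for sums of time-dependent functions, and its matrix version. The constant is independent of the length, the number of states and their probabilities. Neither stationarity nor reversibility is assumed. For rational data, the common time scale can be approximated within a constant factor in polynomial time.

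For rational forms on layered graphs, this gives a decomposition whose allowed step is a constant fraction of the distance (capped at 1) to the nearest complex zero of the denominator, regarded as a function of all its log edge weights.

**Keywords:** Baum-Welch, Expectation Maximization (EM), discriminative training, product flows, inhomogeneous Markov chains, Hoeffding's inequality, matrix concentration, zeros of partition functions, Grothendieck's inequality.

## 1 Introduction

Consider a directed acyclic graph with one source, one sink and positive edge weights, in which every edge lies on a source-sink path. Its *value* is obtained by multiplying the weights along each such path and adding the results. Yianilos [22] calls this a *simple product flow*, and calls the quotient of two flows with shared parameters a *rational product flow*. Discriminative training of a hidden Markov model maximizes a quotient of this kind.

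As in [22], we pad the denominator with edges of weight one until all source-sink paths have the same length $\ell$. Its edges then fall into *layers* $E_1,\ldots,E_\ell$. Draw a path with probability proportional to the product of its weights. Its successive edges $X_1,\ldots,X_\ell$ form a Markov chain, and the forward-backward algorithm supplies the probability $\gamma_e$ that edge $e$ is used.

If each weight is multiplied by $\exp(h_e)$, the value of the graph is multiplied by

$$D(h)=\mathbb E\exp\Big(\sum_{t=1}^{\ell}h(X_t)\Big).$$

For real $h$, the $\gamma$ values predict $\log D(h)$ with error

$$\Lambda(h)=\log D(h)-\sum_e\gamma_eh_e. \tag{1}$$

Jensen's inequality gives $\Lambda\ge0$, which is all that Baum-Welch/EM needs for a numerator. A denominator requires an upper bound on $\Lambda$. If that bound is a sum of one term per edge, each iteration splits into independent subproblems.

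The bound of [22] has this form. It contains the terms $\exp(\ell h_e)$, so its natural step in $h$ is of order $1/\ell$. That paper identifies this as the obstacle for long observations, and proposes searching for a smaller number to use in place of $\ell$. This raises two questions. What property of the graph determines that number? And is anything lost by insisting on one term per edge?

Theorem 2, our main result, answers both for quadratic bounds, up to a universal constant. Suppose that we prune a stretch of consecutive layers, keeping at most two thirds of the $\gamma$ mass in each. Let $\tau$ be, roughly, the number of layers over which the most favorable pruning halves the graph's value. Then $\Lambda$ has a decomposable bound with curvature $O(\tau)$, valid for steps of order $1/\tau$. No bound, decomposable or not, has curvature of smaller order when steps are measured by their largest entry in each layer. Moreover, $1/\tau$ is the order of the distance to the nearest complex zero of $D$, with that distance capped at 1.

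The theorem holds for every finite Markov chain, and several of its implications make no reference to training. A crude estimate for staying inside sets implies Hoeffding's inequality at all scales. Hoeffding's inequality for scalars implies it for matrices, and also excludes complex zeros. All of these properties are certified by one semidefinite program.

The training problem has been studied by many authors. Growth transformations for rational functions appear in [10], and bounds for conditional mixtures in [15]. The exponent in [22] plays the part of the feature count in generalized iterative scaling [5]. A later monotone algorithm for discriminative hidden Markov models is given in [13].

On the probabilistic side, a spectral gap is known to imply escape from small sets [1], scalar concentration [9] and matrix concentration [8]. Other sufficient conditions use mixing times and pseudo spectral gaps [20], or resolvent bounds [23]. Section 3 gives a chain with $\tau=1$ whose first and last states have maximal correlation one, so conditions of this type can miss the truth by a factor of order $\ell$. Impagliazzo and Kabanets [14] derive Chernoff bounds from bounds on joint occurrence over all subsets of times. We use only intervals, and the escape rate may be far from that of independent variables.

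The closest converse is due to Dedecker and Gouëzel [6]. They show that an irreducible, aperiodic, homogeneous chain is geometrically ergodic exactly when its separately bounded functionals are subgaussian. Kontoyiannis and Meyn [17] show that geometric ergodicity is equivalent to a gap in a weighted supremum norm, but need not give one in $L^2$ of the stationary law. These results allow general state spaces, but their constants depend on the chain, and every irreducible aperiodic finite chain satisfies their conditions. Chatterjee [3] obtains a quantitative spectral characterization for mean-square convergence of empirical averages in a homogeneous chain.

Equivalences between mixing and absence of zeros go back to Dobrushin and Shlosman [7], whose conditions are uniform over boundary conditions. Our spectral condition is a reweighted form of spectral independence [2], which [4] derives from zero-freeness. We assume nothing about the chain under conditioning. To our knowledge, the equivalence with universal constants is new.

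Several of our tools are borrowed. We combine two norms as in [11], and use medians as in proofs of Cheeger's inequality [18]. The passage to a Hilbert norm is a change of density in the spirit of [16], based on the little Grothendieck inequality [19, 21]. The splitting of vectors into constant and centered parts, and the half-disc argument for matrices, follow [8]. The main new ingredient is a norm built from all prunings of the past, in which the chain forgets exponentially fast.

## 2 Escape, Zeros and Decomposition

Let $X_1,\ldots,X_\ell$ be any Markov chain on disjoint finite sets $E_1,\ldots,E_\ell$. Its transition probabilities may depend on time. We continue to call the states edges, and assume $\gamma_e=\Pr[X_t=e]>0$ for $e\in E_t$.

For a scalar or matrix function $h$ on edges, $|h|_t$ denotes its largest absolute value or operator norm on $E_t$. For nonnegative weights $\omega$ we write $\|f\|_\omega^2=\sum_e\omega_e|f_e|^2$, summing over the domain of $f$.

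A *corridor* $B$ over an interval $I$ of layers consists of sets $B_t\subseteq E_t$, $t\in I$, each of $\gamma$ mass at most $2/3$. Let $1_B$ indicate that $X_t\in B_t$ for all $t\in I$. If $I$ is empty then $1_B=1$.

The *influence matrix* $G$ is indexed by edges. For $e\in E_s$ and $e'\in E_t$,

$$G_{ee'}=\Pr[X_t=e'\mid X_s=e]-\gamma_{e'}\quad\text{if }s<t,$$

and $G_{ee'}=0$ otherwise. A vector $m$ is *admissible* if $m_e\ge\gamma_e$ for every edge and $\sum_{e\in E_t}m_e\le5$ for every layer.

We compare the following conditions. Each has a parameter $\tau\ge1$ and becomes weaker as $\tau$ grows.

**(C1) Escape.** Every corridor over every interval $I$ satisfies $\mathbb E1_B\le2^{1-|I|/\tau}$.

**(C2) No zeros.** $D(h)\ne0$ for all complex $h$ with $\max_e|h_e|\le1/\tau$.

**(C3) Spectral bound.** There is an admissible $m$ such that $\|Gf\|_m\le\tau\|f\|_m$ for all real $f$.

**(C4) Decomposition.** There is an admissible $m$ such that $\Lambda(h)\le\tau\sum_em_eh_e^2$ for all real $h$ with $\max_e|h_e|\le1/\tau$.

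**(C5) Scalar concentration.** $\Lambda(h)\le\tau\sum_t|h|_t^2$ for all real $h$.

**(C6) Matrix concentration.** For every $d$, and all Hermitian $d\times d$ matrices $H_e$ with $\mathbb EH(X_t)=0$ for each $t$,

$$\mathbb E\exp\Big(\lambda_{\max}\Big(\sum_tH(X_t)\Big)\Big)\le d\,\exp\Big(\tau\sum_t|H|_t^2\Big).$$

Condition (C1) always holds with $\tau=\ell$. Most of the work lies in deriving the other conditions from it.

For $s\le t$ and a function $f$ on $E_t$, define functions on $E_s$ by

$$P_{s,t}f(e)=\mathbb E[f(X_t)\mid X_s=e],\qquad R_{s,t}f=P_{s,t}f-\mathbb Ef(X_t).$$

Then $R_{s,r}R_{r,t}=R_{s,t}$. If $f$ is defined on all layers, with restrictions $f_t$, the restriction of $Gf$ to $E_s$ is $\sum_{t>s}R_{s,t}f_t$.

Assume (C1). A corridor $B$ over $[s,t)$, where $1\le s\le t$, defines a weight vector on $E_t$:

$$\omega_e=2^{(t-s)/\tau}\Pr[1_B=1,\ X_t=e].$$

Let $\Omega_t$ be the convex hull of these finitely many vectors, over all $s$ and $B$. It contains $\gamma$ restricted to $E_t$, by taking $s=t$. By (C1), each of its members has mass at most 2. Define the norm

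$$N_t(f)=\max_{\omega\in\Omega_t}\|f\|_\omega .$$

It satisfies

$$\|f\|_\gamma\le N_t(f),\qquad N_t(1)\le\sqrt2,\qquad N_t(gf)\le|g|_t\,N_t(f). \tag{2}$$

**Lemma 1** *Assume (C1). Let $f$ be a real function on $E_t$ with $\mathbb Ef(X_t)=0$. Let $s\le t$ and $\epsilon=2^{-(t-s)/\tau}$. Then*

$$N_s(P_{s,t}f)^2\le3\|f\|_\gamma^2+\epsilon N_t(f)^2, \tag{3}$$

$$\|P_{s,t}f\|_\gamma^2\le\tfrac{40}{41}\|f\|_\gamma^2+2\epsilon N_t(f)^2. \tag{4}$$

**proof:** By the Markov property, $M_r=(P_{r,t}f)(X_r)$, $r\le t$, is a martingale for the natural filtration. Given a corridor $B$ over $[s,t)$, let $\sigma$ be the first $r\in[s,t)$ with $X_r\notin B_r$, and let $\sigma=t$ if there is none. This is a stopping time. We use a different corridor for each inequality.

For (3), let $B_r$ be the set where $(P_{r,t}f)^2>\frac32\|f\|_\gamma^2$. Since $\mathbb EM_r^2\le\|f\|_\gamma^2$, Markov's inequality shows that $B$ is a corridor. By construction,

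$$M_\sigma^2\le\tfrac32\|f\|_\gamma^2+1_BM_t^2.$$

Let $B'$ be any corridor over an interval $[s',s)$. Optional stopping and Jensen's inequality give $\mathbb E[1_{B'}M_s^2]\le\mathbb E[1_{B'}M_\sigma^2]$. Hence by (C1),

$$2^{(s-s')/\tau}\,\mathbb E[1_{B'}M_s^2]\le3\|f\|_\gamma^2+2^{(s-s')/\tau}\,\mathbb E[1_{B'}1_BM_t^2].$$

Together $B'$ and $B$ form a corridor over $[s',t)$, so the last term is at most $\epsilon N_t(f)^2$. Maximizing over $s'$ and $B'$ proves (3).

For (4), put

$$\Delta=\mathbb E(M_t-M_s)^2=\|f\|_\gamma^2-\|P_{s,t}f\|_\gamma^2,\qquad\delta=\sqrt{6\Delta}.$$

Let $a$ be a median of $M_s$. Then $a^2\le2\,\mathbb EM_s^2\le2N_t(f)^2$, so $N_t(f-a)\le3N_t(f)$ by (2).

This time let $B_r$ be the set where $P_{r,t}f>a+\delta$. By Chebyshev's inequality, its mass is at most

$$\Pr[M_s>a]+\Pr[M_r-M_s>\delta]\le\tfrac12+\tfrac16 .$$

(If $\Delta=0$, the second probability is zero.) So $B$ is again a corridor. Since $M_\sigma\le a+\delta$ unless $1_B=1$,

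$$(M_s-a-\delta)_+\le|M_\sigma-M_s|+1_B|M_t-a|.$$

Optional stopping gives $\mathbb E(M_\sigma-M_s)^2\le\Delta$, and the definition of $N_t$ gives $\mathbb E[1_B(M_t-a)^2]\le\epsilon N_t(f-a)^2$. The left side therefore has $L^2$ norm at most $\sqrt\Delta+3\sqrt\epsilon\,N_t(f)$. Replacing $f,a$ by $-f,-a$ gives the same bound for $(a-\delta-M_s)_+$. As $M_s$ has mean zero,

$$\|P_{s,t}f\|_\gamma\le\big(\mathbb E(M_s-a)^2\big)^{1/2}\le(\sqrt6+2)\sqrt\Delta+6\sqrt\epsilon\,N_t(f).$$

Squaring yields $\|P_{s,t}f\|_\gamma^2\le40\Delta+72\epsilon N_t(f)^2$. Substituting the value of $\Delta$ proves (4). □

Neither inequality is a contraction by itself. A combination of the two is, and it shows that the chain forgets on time scale $\tau$.

**Theorem 1** *There is a universal constant $K\ge1$ such that, under (C1), for all $s\le t$ and all complex functions $f$ on $E_t$,*

$$N_s(R_{s,t}f)\le K\exp\Big(-\frac{t-s}{K\tau}\Big)N_t(f).$$

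**proof:** First let $f$ be real with mean zero. Put $\Phi_t(f)=300\|f\|_\gamma^2+N_t(f)^2$, which lies between $N_t(f)^2$ and $301N_t(f)^2$. Let $n=\lceil10\tau\rceil\le11\tau$. If $t-s=n$ then $\epsilon\le2^{-10}$, and lemma 1 gives

$$\Phi_s(P_{s,t}f)\le296\|f\|_\gamma^2+\tfrac{601}{1024}N_t(f)^2\le0.99\,\Phi_t(f).$$

For general $s$, apply this to successive blocks of $n$ layers. The remaining layers increase $N^2$ by a factor of at most 4, by (3). Hence

$$N_s(P_{s,t}f)^2\le1204\cdot0.99^{\lfloor(t-s)/n\rfloor}N_t(f)^2.$$

For arbitrary $f$, treat the real and imaginary parts separately and subtract their means. By (2), each centered part has norm at most $(1+\sqrt2)N_t(f)$. The theorem follows, for instance with $K=2200$. □

Multiplication by a small function is a small operator in the norm $N_t$. This lets us follow the backward ($\beta$) computation under complex weights.

**Lemma 2** *(C1) with parameter $\tau$ implies (C2) with parameter $24K^2\tau$.*

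**proof:** Let $\max_e|h_e|\le1/(24K^2\tau)$ and $u=\exp(h)-1$. Then $|u_e|\le\delta$, where $\delta=1/(12K^2\tau)$. Define

$$b_t(e)=\mathbb E\Big[\prod_{r>t}(1+u(X_r))\Bigm|X_t=e\Big],\qquad c_t=\mathbb E\prod_{r>t}(1+u(X_r)).$$

Thus $c_0=D(h)$. We show by downward induction that $c_t\ne0$ and, when $t\ge1$, that the mean-zero function $v_t=b_t/c_t-1$ has $N_t(v_t)\le1$. To begin, $c_\ell=1$ and $v_\ell=0$.

Suppose the claim holds for all $r\ge t$, where $t\ge1$. For these $r$ put $p_r=u\cdot(1+v_r)$, so that $N_r(p_r)\le3\delta$ by (2). Since $(1+u)b_r=c_r(1+v_r+p_r)$,

$$c_{r-1}=c_rz_r,\qquad\text{where }z_r=1+\mathbb Ep_r(X_r),\quad|z_r-1|\le3\delta\le\tfrac12 .$$

In particular $c_{t-1}\ne0$. If $t\ge2$, we also have

$$v_{r-1}=\frac{R_{r-1,r}(v_r+p_r)}{z_r}=R_{r-1,r}(v_r+g_r),\qquad g_r=\frac{p_r+(1-z_r)v_r}{z_r},$$

with $N_r(g_r)\le12\delta$. Unrolling the recursion gives $v_{t-1}=\sum_{r\ge t}R_{t-1,r}\,g_r$. By theorem 1,

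$$N_{t-1}(v_{t-1})\le12\delta K\sum_{j\ge1}\exp\Big(-\frac{j}{K\tau}\Big)\le12\delta K^2\tau=1.\qquad\square$$

The norm $N_t$ is a maximum over many weight vectors, whereas a decomposition needs a single one. To select it we use the little Grothendieck inequality [19, 21] in the following form. For real positive semidefinite matrices $Q$ and $Y$ of the same size,

$$\operatorname{tr}(QY)\le\frac\pi2\max\{f^TQf:\ f_e^2\le Y_{ee}\text{ for all }e\}. \tag{5}$$

**Lemma 3** *(C1) with parameter $\tau$ implies (C3) with parameter $2K^2\tau$, for a vector $m$ of mass at most 4 in each layer.*

**proof:** Put $\lambda=1/(K\tau)$. We first claim that for $s<t$ and $\omega\in\Omega_s$ there is $\omega'\in\Omega_t$ with

$$\|R_{s,t}f\|_\omega^2\le2K^2\exp(-2\lambda(t-s))\,\|f\|_{\omega'}^2\quad\text{for all real }f. \tag{6}$$

Let $Q$ be the matrix of the quadratic form on the left, and let $a=K^2\exp(-2\lambda(t-s))$. Theorem 1 gives $f^TQf\le aN_t(f)^2$. So by (5), every positive semidefinite $Y$ of trace one satisfies

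$$\max_{\omega'\in\Omega_t}\Big[2a\sum_e\omega'_eY_{ee}-\operatorname{tr}(QY)\Big]\ge0.$$

The bracket is affine in each of $\omega'$ and $Y$, and both range over compact convex sets. By the minimax theorem, one $\omega'$ works for all $Y$. Taking $Y$ of rank one proves (6).

Now put $p_j=\frac\lambda2\exp(-\lambda j)$, so that $\sum_{j\ge1}p_j\le\frac12$. We choose $\omega^t\in\Omega_t$ for $t=1,2,\ldots$ in turn. For each $s<t$, let $\omega^{s,t}\in\Omega_t$ be the vector that (6) supplies for $\omega^s$. Set

$$\omega^t=\Big(1-\sum_{s<t}p_{t-s}\Big)\gamma+\sum_{s<t}p_{t-s}\,\omega^{s,t}.$$

This vector belongs to $\Omega_t$ and is at least $\gamma/2$. By the Cauchy-Schwarz inequality and (6),

$$\Big\|\sum_{t>s}R_{s,t}f_t\Big\|_{\omega^s}^2\le\frac1\lambda\sum_{t>s}\exp(\lambda(t-s))\,\|R_{s,t}f_t\|_{\omega^s}^2\le\frac{4K^2}{\lambda^2}\sum_{t>s}p_{t-s}\|f_t\|_{\omega^{s,t}}^2 .$$

The sum of the right side over $s$ is at most $(2K^2\tau)^2\sum_t\|f_t\|_{\omega^t}^2$. Take $m=2\omega^t$ on layer $t$. □

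A bound in a Hilbert norm extends without loss to complex vector-valued functions, by applying it to each real coordinate. We can therefore treat scalar and matrix weights together.

**Lemma 4** *Assume (C3) with $\tau$ and $m$. Let $Z_e$ be complex square matrices of a common size, with $\|Z_e\|\le1/(4\tau)$ and $\mathbb EZ(X_t)=0$ for each $t$. Then*

$$\big\|\mathbb E[\exp Z(X_1)\cdots\exp Z(X_\ell)]\big\|\le\exp\Big(22\tau\sum_em_e\|Z_e\|^2\Big).$$

**proof:** Write $\exp Z_e=\mathrm{Id}+A_e$, and let $a_t=(\sum_{e\in E_t}m_e\|Z_e\|^2)^{1/2}$. The exponential series and the admissibility of $m$ give

$$\|A_e\|\le2\|Z_e\|\le\frac1{2\tau},\qquad\|\mathbb EA(X_t)\|\le a_t^2\le\frac5{16\tau^2}.$$

Fix a unit vector $\xi$. Let $c_t$ be the expectation of $\exp Z(X_{t+1})\cdots\exp Z(X_\ell)\,\xi$, and let $c_t+v_t(e)$ be its conditional expectation given $X_t=e$. Then $c_\ell=\xi$, $v_\ell=0$, and

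$$v_{t-1}=R_{t-1,t}(v_t+g_t),\qquad c_{t-1}=c_t+\mathbb Eg_t(X_t),\qquad g_t(e)=A_e(c_t+v_t(e)).$$

Define nonnegative numbers $V_s$ and $W_s$ by

$$V_s^2=\sum_{t\ge s}\|v_t\|_m^2,\qquad W_s^2=\sum_{t\ge s}a_t^2|c_t|^2 .$$

The first recursion says that $v=Gg$. On layers $s,\ldots,\ell$ this remains true when $g$ is set to zero on the earlier layers. So (C3) gives $V_s\le\tau\big(2W_s+V_s/(2\tau)\big)$, that is, $V_s\le4\tau W_s$.

The second recursion and the Cauchy-Schwarz inequality give

$$|c_{t-1}-c_t|\le a_ty_t,\qquad y_t=a_t|c_t|+2\|v_t\|_m .$$

Here $\sum_{t\ge s}y_t^2\le(W_s+2V_s)^2\le81\tau^2W_s^2$. Summing the increments of $|c_t|^2$,

$$|c_{s-1}|^2\le1+\sum_{t\ge s}\big(2a_t|c_t|y_t+a_t^2y_t^2\big)\le1+18\tau W_s^2+26W_s^2\le1+44\tau W_s^2 .$$

Call the last expression $F_s$, and put $F_{\ell+1}=1$. Since $|c_s|^2\le F_{s+1}$,

$$F_s=F_{s+1}+44\tau a_s^2|c_s|^2\le(1+44\tau a_s^2)F_{s+1}.$$

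Hence $|c_0|^2\le F_1\le\exp(44\tau\sum_ta_t^2)$. As $\xi$ was arbitrary, the lemma follows. □

**Lemma 5** *(C3) with parameter $\tau$ implies (C4) with parameter $250\tau$ and the same $m$. It also implies (C6) with parameter $440\tau$.*

**proof:** Let $h$ be real with $\max_e|h_e|\le1/(8\tau)$. Apply lemma 4 to the scalars $Z_e=h_e-\mathbb Eh(X_t)$, $e\in E_t$. Admissibility gives $\|Z\|_m\le(1+\sqrt5)\|h\|_m$. So $\Lambda(h)\le250\tau\|h\|_m^2$, which proves the first assertion.

For the second, suppose first that $|H|_t\le1/(8\tau)$ for every $t$. We use the half-disc argument of [8]. Fix a path, and put

$$S=\sum_tH(X_t),\qquad\Pi(z)=\exp(zH(X_1))\cdots\exp(zH(X_\ell)).$$

The function $u(z)=\log\|\Pi(z)\|$ is continuous and subharmonic. It vanishes on the imaginary axis, where $\Pi$ is unitary. Also $u(x)/x\to\lambda_{\max}(S)$ as $x\downarrow0$, because $\Pi(x)=\mathrm{Id}+xS+O(x^2)$.

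Let $\tilde u$ be the harmonic function on the disc of radius $r=2/\pi$ whose boundary values agree with $u$ on the right half-circle and are odd under reflection in the imaginary axis. It vanishes on that axis, so $u\le\tilde u$ on the right half-disc. Differentiating Poisson's formula at the origin gives

$$\lambda_{\max}(S)\le\frac{\partial\tilde u}{\partial x}(0)=\int_{-\pi/2}^{\pi/2}\log\|\Pi(r\exp(i\phi))\|^2\;\frac{\cos\phi}2\,d\phi .$$

The factor $\frac12\cos\phi$ is a probability density. We apply Jensen's inequality, bound the operator norm by the Frobenius norm, and average over paths:

$$\mathbb E\exp(\lambda_{\max}(S))\le\max_{|z|=r}\mathbb E\|\Pi(z)\|_F^2 .$$

Now $\|\Pi\|_F^2=\langle\iota,(\Pi\otimes\overline\Pi)\iota\rangle$, where $\iota$ is the identity matrix written as a vector, so that $|\iota|^2=d$. Further, $\Pi\otimes\overline\Pi$ is the ordered product of the matrices $\exp Z(X_t)$, where

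$$Z_e=zH_e\otimes\mathrm{Id}+\mathrm{Id}\otimes\overline{zH_e}.$$

These are centered in each layer and satisfy $\|Z_e\|\le2\|H_e\|$. Lemma 4 gives $\mathbb E\|\Pi(z)\|_F^2\le d\exp(440\tau\sum_t|H|_t^2)$, as required.

Finally, setting $H$ to zero on a layer with $|H|_t>1/(8\tau)$ changes $\lambda_{\max}(S)$ by at most $|H|_t\le8\tau|H|_t^2$. This reduces the general case to the one just treated. □

It remains to return to (C1). This direction is standard and does not use the Markov property.

**Lemma 6** *Each of (C4) and (C6) with parameter $\tau$ implies (C5) with parameter $5\tau$. Each of (C2) and (C5) with parameter $\tau$ implies (C1) with parameter $144\tau$.*

**proof:** From (C6), take $d=1$ and center $h$, which at most doubles $|h|_t$. From (C4), first set $h$ to zero on each layer with $|h|_t>1/\tau$. Each such change alters $\Lambda$ by at most $2|h|_t\le2\tau|h|_t^2$. On the other layers use $\sum_{e\in E_t}m_e\le5$.

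Next let $B$ be a corridor over $I$, and let $\chi$ be the indicator function of its edges. We claim that (C2) and (C5) each imply

$$\Lambda(\delta\chi)\le4\tau\delta^2|I|\qquad\text{for }0\le\delta\le1/(2\tau). \tag{7}$$

For (C5) this is immediate. Under (C2), the function $\log D(z\chi)$ has a branch analytic on $|z|\le1/\tau$ that vanishes at zero. Its real part there is at most $|I|/\tau$. By Carathéodory's inequality, its $j$th Taylor coefficient has modulus at most $2|I|\tau^{j-1}$. Summing the terms with $j\ge2$ gives (7).

Since $\exp(\delta|I|)\,\mathbb E1_B\le D(\delta\chi)$ and $\sum_e\gamma_e\chi_e\le\frac23|I|$,

$$\mathbb E1_B\le\exp\big(\Lambda(\delta\chi)-\delta|I|/3\big).$$

Taking $\delta=1/(24\tau)$ in (7) bounds this by $\exp(-|I|/(144\tau))$. □

**Theorem 2 (Main Result)** *There is a universal constant $C$ such that the following hold for every finite Markov chain of finite length.*

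*(i) If any one of (C1)–(C6) holds with parameter $\tau\ge1$, then all six hold with parameter $C\tau$.*

*(ii) Given rational initial and transition probabilities for all layers, one can compute in polynomial time a number $\theta\ge1$ and a vector $m$ for which (C3) holds with parameter $\theta$. Moreover $\theta\le C\tau$ whenever any one of the six conditions holds with parameter $\tau$.*

**proof:** By lemmas 2, 3 and 5, condition (C1) implies each of the others. By lemmas 5 and 6, each of the others implies (C1). Every implication multiplies the parameter by a universal constant. This proves (i).

For (ii), let $\tau_1\le\ell$ be the least parameter for which (C1) holds. Let $\mathcal M_\theta$ be the set of admissible $m$ for which

$$\theta^2\operatorname{diag}(m)-G^T\operatorname{diag}(m)\,G$$

is positive semidefinite. This is a convex set with all coordinates in $[0,5]$. The entries of $G$ and $\gamma$ are rationals of polynomial length, so symmetric Gaussian elimination gives an exact separation oracle for it.

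If $\theta\ge3K^2\tau_1$, then $\mathcal M_\theta$ contains every $m'$ with $m\le m'\le\frac54m$, where $m$ comes from lemma 3. It therefore contains a cube of side $\frac14\min_e\gamma_e$. In polynomial time, the ellipsoid method [12] either finds a point of $\mathcal M_\theta$ or certifies that its volume is less than that of this cube.

Try $\theta=1,2,4,\ldots$ until a point is found. This happens with $\theta\le6K^2\tau_1$. Part (i) compares $\tau_1$ with the parameters of the other conditions, and enlarging $C$ completes the proof. □

We now return to rational product flows, in the notation of [22]. There are $k$ positive weight functions, with disjoint parameter sets $\Psi_1,\ldots,\Psi_k$. The numerator and denominator edges that use function $i$ form the sets $c_N^{-1}(i)$ and $c_D^{-1}(i)$. For proposed parameters $\Psi'$, put $h_e=\log\big(w_e(\Psi'_e)/w_e(\Psi_e)\big)$. Each $\gamma_e$ is computed in the graph containing $e$.

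Let $\rho$ be the smaller of 1 and the infimum of $\max_e|h_e|$ over the complex zeros of the denominator's function $D$. In this definition all edges of the padded graph vary independently.

**Corollary 1** *If the current edge weights are rational, one can compute in polynomial time an admissible $m$ and a number $\tau$ within a universal constant factor of $1/\rho$, with the following property. Consider the $k$ independent subproblems*

$$\left\{\operatorname*{argmax}_{\Psi_i'}\Big[\sum_{e\in c_N^{-1}(i)}\gamma_eh_e-\sum_{e\in c_D^{-1}(i)}\big(\gamma_eh_e+\tau m_eh_e^2\big)\Big]\right\},\quad i=1,\ldots,k, \tag{8}$$

*each subject to $|h_e|\le1/\tau$ for $e\in c_D^{-1}(i)$. For any feasible $\Psi'$, the logarithm of the rational flow's value increases by at least the sum of the bracketed expressions.*

**proof:** Take $m$ and $\theta$ from theorem 2, and let $\tau=250\theta$. Then (C4) holds by lemma 5. Condition (C2) holds with every parameter greater than $1/\rho$, so $\tau\le250C/\rho$. Conversely, (C4) implies (C2) with parameter $C\tau$, so $\tau\ge1/(C\rho)$.

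By Jensen's inequality, the logarithm of the numerator increases by at least $\sum\gamma_eh_e$ over its edges. By (1) and (C4), that of the denominator increases by at most $\sum(\gamma_eh_e+\tau m_eh_e^2)$ over its edges. Padding edges have $h_e=0$. Subtract, and collect the terms belonging to each weight function. □

Each bracket vanishes at $\Psi'=\Psi$, so progress in any one subproblem is progress in the whole.

## 3 Discussion

Some instances of (8) have closed-form solutions. Suppose that weight function $i$ is a free positive scalar $\Psi_i$ times a fixed factor depending on the edge, and that it occurs in the denominator. Let $n_i$ and $d_i$ be its total $\gamma$ counts in the two graphs, and let $\mu_i$ be the sum of $m_e$ over its denominator edges. Then $\tau\log(\Psi_i'/\Psi_i)$ is $(n_i-d_i)/(2\mu_i)$, truncated to $[-1,1]$.

The time scale is also stable. A real step with $\max_e|h_e|\le\rho/2$ leaves the nearest zero at distance at least $\rho/2$. So all six conditions hold at the new weights with parameter $O(1/\rho)$. In particular, Hoeffding's inequality for one chain implies it for every sufficiently small reweighting of that chain, with a comparable constant.

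The vector $m$ cannot be replaced by $\gamma$ in (C3). For $\ell\ge2$, take two lanes that share only the source and sink. The first offers two equally weighted parallel edges in each layer. The second is a single path of probability $2^{-\ell}$, like an unlikely competing hypothesis in a recognition lattice. A corridor contains at most one edge of each parallel pair, so

$$\mathbb E1_B\le2^{-|I|}+2^{-\ell}\le2^{1-|I|}.$$

Thus (C1) holds with $\tau=1$. Yet the first edge determines the lane of the last, so the two have maximal correlation one. If $f$ is the centered indicator of the second lane, then $Gf=(\ell-s)f$ on layer $s$, and $\|Gf\|_\gamma\ge\frac12(\ell-1)\|f\|_\gamma$.

The Markov property is essential as well. Let $\ell\ge2$, choose a uniform hidden sign $\eta$, and let $X_1,\ldots,X_\ell$ be conditionally independent signs with mean $\eta/\sqrt\ell$. Then

$$\mathbb E\exp\Big(\sum_ta_tX_t\Big)\le\exp\Big(\tfrac12\sum_ta_t^2\Big)\cosh\Big(\frac{\sum_ta_t}{\sqrt\ell}\Big)\le\exp\Big(\sum_ta_t^2\Big),$$

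so (C5) holds with $\tau=1$. But $\mathbb E\exp(iy\sum_tX_t)$ is the real part of $(\cos y+i\ell^{-1/2}\sin y)^\ell$. It vanishes when $\tan y=\sqrt\ell\tan(\pi/(2\ell))$, and hence at some positive $y\le2/\sqrt\ell$. So (C2) requires $\tau>\sqrt\ell/2$.

Our results have limits. The constant $C$ is very large and we have not tried to reduce it, although passing from a computed certificate to a valid decomposition costs only the factor 250 of lemma 5. The semidefinite program is far more expensive than a forward-backward pass. All six conditions let edges vary independently, so a model with tied parameters may permit longer steps than corollary 1 certifies. We treat sums along the path, and not the general separately bounded functionals of [6]. We make no claim about convergence of the parameters.

It would be useful to know whether a vector $m$ of comparable quality can be found in a few passes over the graph.

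## References

[1] AJTAI, M., KOMLÓS, J., AND SZEMERÉDI, E. Deterministic simulation in LOGSPACE. In *Proc. STOC* (1987), pp. 132–140.

[2] ANARI, N., LIU, K., AND OVEIS GHARAN, S. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *Proc. FOCS* (2020).

[3] CHATTERJEE, S. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

[4] CHEN, Z., LIU, K., AND VIGODA, E. Spectral independence via stability with applications to Holant-type problems. In *Proc. FOCS* (2021).

[5] DARROCH, J. N., AND RATCLIFF, D. Generalized iterative scaling for log-linear models. *Ann. Math. Stat. 43* (1972), 1470–1480.

[6] DEDECKER, J., AND GOUËZEL, S. Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab. 20* (2015). arXiv:1412.1794.

[7] DOBRUSHIN, R. L., AND SHLOSMAN, S. B. Completely analytical interactions: constructive description. *J. Stat. Phys. 46* (1987), 983–1014.

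[8] GARG, A., LEE, Y. T., SONG, Z., AND SRIVASTAVA, N. A matrix expander Chernoff bound. In *Proc. STOC* (2018).

[9] GILLMAN, D. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput. 27* (1998), 1203–1220.

[10] GOPALAKRISHNAN, P. S., KANEVSKY, D., NÁDAS, A., AND NAHAMOO, D. An inequality for rational functions with applications to some statistical estimation problems. *IEEE Trans. Information Theory 37* (1991), 107–113.

[11] HAIRER, M., AND MATTINGLY, J. C. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* (2011), Birkhäuser, pp. 109–117.

[12] GRÖTSCHEL, M., LOVÁSZ, L., AND SCHRIJVER, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] HEIGOLD, G., NEY, H., AND SCHLÜTER, R. Investigations on an EM-style optimization algorithm for discriminative training of HMMs. *IEEE Trans. Audio, Speech, and Language Processing 21*, 12 (2013).

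[14] IMPAGLIAZZO, R., AND KABANETS, V. Constructive proofs of concentration bounds. In *Proc. APPROX-RANDOM* (2010), pp. 617–631.

[15] JEBARA, T., AND PENTLAND, A. Maximum conditional likelihood via bound maximization and the CEM algorithm. In *Advances in Neural Information Processing Systems* (1998), vol. 11.

[16] JOHNSON, W. B., AND JONES, L. Every $L_p$ operator is an $L_2$ operator. *Proc. AMS 72* (1978), 309–312.

[17] KONTOYIANNIS, I., AND MEYN, S. P. Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Probab. Theory Related Fields 154* (2012), 327–339.

[18] LAWLER, G. F., AND SOKAL, A. D. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. AMS 309* (1988), 557–580.

[19] NESTEROV, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software 9* (1998), 141–160.

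[20] PAULIN, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab. 20* (2015). arXiv:1212.2015.

[21] PISIER, G. Grothendieck's theorem, past and present. *Bull. AMS 49* (2012), 237–323.

[22] YIANILOS, P. N. A general decomposition theorem that extends the Baum-Welch and expectation-maximization paradigm to rational forms. Netrics, Inc., July 2001.

[23] ZHU, J.-X. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.
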